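\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nsnr}{\mathrm{nSNR}}

\title{Stable Phase Retrieval of Sparse Vectors from a Single Fourier Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandeira and Mixon showed that all $k$-sparse vectors in $\CC^M$ can be recovered stably and efficiently from $O(k\log M)$ intensity measurements. Their measurement vectors, and those of the later designs with optimal error bounds, are built from dense random matrices. We show that the measurements can instead be $O(k\log M)$ pixels of one image, taken through one mask in the Fourier plane. The mask has $O(M+k^{2+\varepsilon})$ entries, which is linear in $M$ for sparsity almost up to $\sqrt M$. The decoder runs in polynomial time and succeeds for all signals at once. Its error has the optimal dependence on the noise, it tolerates a constant fraction of arbitrarily corrupted measurements, and it applies to approximately sparse signals. In contrast, masks that multiply the signal itself cannot give such a guarantee unless there are $\Omega(\log M)$ of them, even for $k=1$.
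\end{abstract}

\section{Introduction}

An optical detector records the brightness of a field and loses its phase. For a signal $x\in\CC^M$ and measurement vectors $\varphi_1,\dots,\varphi_N$, the data are the \emph{intensity measurements}
\begin{equation}\label{eq:meas}
z_\ell=|\langle x,\varphi_\ell\rangle|^2+\nu_\ell ,
\end{equation}
with $\nu\in\RR^N$ an unknown error. Phase retrieval asks for an estimate $\tilde x$ that makes $\dist(\tilde x,x):=\min_{|\zeta|=1}\|\tilde x-\zeta x\|$ small. With $N=O(M)$ Gaussian vectors, the semidefinite program PhaseLift finds one~\cite{CSV,CL}, even if a constant fraction of the data is corrupted~\cite{Hand}.

When $x$ is $k$-sparse, one hopes for $N$ nearly proportional to $k$. For Gaussian vectors, the natural convex relaxations need about $k^2$ measurements~\cite{LV}; see~\cite{CM} for a recent efficient algorithm in that model. Bandeira and Mixon~\cite{BM} avoided this barrier by designing the measurements, using the polarization method~\cite{ABFM}. They recover every $k$-sparse vector from $N=O(k\log M)$ intensities with squared relative error $O(\nsnr^{-1}+\nsnr^{-2})$, where $\nsnr$ is a normalized signal-to-noise ratio. Iwen, Viswanathan and Wang~\cite{IVW} and Bahmani and Romberg~\cite{BR} then composed a compressed sensing matrix with a Gaussian phase retrieval matrix. This two-stage design gives $N=O(k\log(eM/k))$ and an error that is linear in the noise. There are also schemes with sublinear decoding time, under various signal and noise models~\cite{PhaseCode,LN}.

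An instrument does not usually apply an arbitrary matrix. It applies masks and Fourier transforms, and Bandeira and Mixon close their paper by pointing out that no stability guarantee was available for the Fourier mask measurements of~\cite{BCM}. In the standard model the masks multiply the signal. There, Huang and Li~\cite{HL} recently showed that $O(\log M)$ complete diffraction patterns suffice to recover a fixed signal, and Cai, Jin, Wu and Xia~\cite{CJWX} proved stability up to a factor $\log^2M$. For sparse signals, Yapar, Pohl and Boche~\cite{YPB} use four masks and $O(k\log M)$ intensities, but need a prescribed entry of $x$ to be nonzero. In fact, a bounded number of such masks can never be stable with a dimension-free constant (Proposition~\ref{prop:lower}).

We place the mask in the Fourier plane, as in imaging through a coded pupil. Index $x$ by $\{0,\dots,M-1\}$, pad it with zeros to length $D$, multiply its discrete Fourier transform by a mask $\hat h\in\CC^D$, and transform back. The result is the cyclic convolution $h*x$. We observe its intensity at $N$ pixels:
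\begin{equation}\label{eq:conv}
z_\ell=|(h*x)(s_\ell)|^2+\nu_\ell ,\qquad s_1,\dots,s_N\in\ZZ_D .
\end{equation}
Equivalently, we sample one masked power spectrum of a signal that is sparse in frequency. The size $D$ of the mask is what makes the model restrictive. By concatenating filters, any system~\eqref{eq:meas} fits into $D=NM$, and $L$ masks of size $M$ fit into $D\le 2LM$. Asking for $D=O(M)$ thus corresponds to a bounded number of ordinary masks.

\begin{problem}[Sparse phase retrieval from one mask]\label{prob}
Find a mask of size $D=O(M)$ and $N=O(k\log M)$ pixels from which every $k$-sparse $x\in\CC^M$ can be recovered stably in polynomial time.
\end{problem}

Convolutional measurements have been studied for dense signals by Qu, Zhang, Eldar and Wright~\cite{QZEW} and for sparse signals by Xia~\cite{Xia}, with polylogarithmic factors in the number of samples. When the phases are observed, Mendelson, Rauhut and Ward~\cite{MRW} showed that $O(k\log M)$ samples of a random convolution suffice for $k\lesssim\sqrt{M/\log M}$.

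This paper solves Problem~\ref{prob} in almost the same range, namely $k\le M^{1/(2+\varepsilon)}$ for any fixed $\varepsilon>0$. For every $k\le M$, Theorem~\ref{thm:main} gives a mask of size $O(M+k^{2+\varepsilon})$ and $N=O(k\log M)$ pixels such that, for all $x$ and $\nu$,
\[
\dist(\tilde x,x)\lesssim\frac{\sigma_k(x)}{\sqrt k}+\min\Big\{\sqrt\eta,\frac{\eta}{\|x\|}\Big\},
\qquad \eta=\frac{\sigma_{\rho N}(\nu)}{N}.
\]
Here $\rho>0$ is a constant, and $\sigma_j(v)$ is the $\ell_1$ norm of $v$ after its $\lfloor j\rfloor$ largest entries in magnitude are deleted. This strengthens the main theorem of~\cite{BM}. For $k\le M^{1/(2+\varepsilon)}$ it also attains the order of measurements and the noise dependence of~\cite{IVW,BR}, with a single mask of linear size in place of a dense random matrix.

\section{The Sparse Aperture Procedure (SAP)}

We follow the two-stage plan of~\cite{BM,IVW,BR}: first recover some linear measurements of $x$ together with their phases, then solve a compressed sensing problem. This section describes the first stage.

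Write $\ee(\theta)=\exp(2\pi\mathrm i\theta)$. An \emph{aperture} is a list of frequencies $\omega_1,\dots,\omega_m\in\ZZ_B$. For $t\in\ZZ_B$ let $f_t=(\ee(-\omega_at/B))_{a=1}^m$. For $y\in\CC^m$ and a Hermitian matrix $H$, we then have
\[
\langle y,f_t\rangle=\sum_a y_a\ee(\omega_at/B),\qquad
P_H(t):=f_t^*Hf_t=\sum_{a,b}H_{ab}\,\ee\big((\omega_a-\omega_b)t/B\big).
\]
The intensity $|\langle y,f_t\rangle|^2$ equals $P_{yy^*}(t)$. If the differences $\omega_a-\omega_b$ with $a\ne b$ are distinct, the Fourier coefficients of the intensity reveal every off-diagonal entry of $yy^*$. This is the principle of non-redundant apertures~\cite{Golay}. Christ, Pineau and Taylor~\cite{CPT} combined orthogonality of this kind with moment bounds to construct examples of stable phase retrieval.

Two difficulties remain. First, the diagonal of $yy^*$ is seen only through its trace, so the coordinate vectors cannot be told apart. As in the work of Krahmer and St\"oger~\cite{KS}, we will only recover vectors with no dominant entry. Second, the next stage needs the aperture to be random, and a random aperture has many repeated differences when $B$ is only slightly larger than $m^2$. We will show that these repetitions are harmless. The procedure itself is PhaseLift with the $\ell_1$ loss~\cite{CL,Hand}.

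\begin{algo}[Sparse Aperture Procedure]\label{alg:sap}
\emph{Input:} samples $z_l=|\langle y,f_{t_l}\rangle|^2+\nu_l$ for $l=1,\dots,T$.
\begin{itemize}
\item Find $\hat Y\succeq0$ minimizing $\sum_l|P_{\hat Y}(t_l)-z_l|$.
\item Output $\tr\hat Y$ and $\hat y=\sqrt{\lambda}\,v$, where $\lambda$ is the largest eigenvalue of $\hat Y$ and $v$ is a corresponding unit eigenvector.
\end{itemize}
\end{algo}

\section{Sparse Recovery from One Mask}\label{sec:alg}

Let $n$ be an integer with $nB\ge M$, let $\xi_1,\dots,\xi_m:\ZZ\to\{\pm1\}$ be $n$-periodic, and regard the $\omega_a$ as integers in $[0,B)$. Define a filter $h$ and an $m\times M$ matrix $A$ by
\begin{equation}\label{eq:filter}
h(j)=\frac1{\sqrt m}\sum_{a=1}^m\xi_a(-j)\,\ee\Big(\frac{\omega_aj}{nB}\Big),\qquad
A_{aj}=\frac1{\sqrt m}\,\xi_a(j)\,\ee\Big(-\frac{\omega_aj}{nB}\Big).
\end{equation}
Since the signs are $n$-periodic,
\begin{equation}\label{eq:factor}
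\sum_{j=0}^{M-1}h(nt-j)\,x_j=\langle Ax,f_t\rangle .
\end{equation}
Thus the pixels at multiples of $n$ are exactly the input that SAP needs in order to find $Ax$.

Each row of $A$ is a random combination of Fourier rows, as in~\cite{NPW}. On a vector supported in one residue class modulo $n$, however, the signs have no effect and $A$ acts as a partial Fourier matrix. The standard bounds for such matrices cost extra logarithmic factors. To avoid them we use a bounded number of coprime moduli, a device familiar from sparse Fourier algorithms~\cite{Iwen}. For most of the moduli, a sparse vector is close to one with few entries in each class, and we will show that this suffices. The price is that each modulus comes with its own unknown phase.

\medskip
\noindent\textbf{Measurement Design}
\begin{itemize}
\item Fix $\varepsilon\in(0,1]$ and set
\[
\gamma=\frac\varepsilon4,\quad q=\Big\lceil\frac{12}\varepsilon\Big\rceil,\quad
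\delta=\frac1{70\sqrt q},\quad R=8\Big\lceil\frac{81q}{\delta^4}\Big\rceil,\quad \mu=\frac{20}{\delta^2}.
\]
\item Given $M\ge2$ and $1\le k\le M$, let $m=\lceil C_0k\log M\rceil$ and $T=C_1m$, where $C_0$ and $C_1$ are large integers depending only on $\varepsilon$. Let $B$ be the least odd integer with $B\ge m^{2+2\gamma}$.
\item Draw $\omega_1,\dots,\omega_m$ and $t_1,\dots,t_T$ independently and uniformly from $\{0,\dots,B-1\}$.
\item For $r=1,\dots,R$, let $n_r$ be the least power of the $r$th prime with $n_r\ge\max\{M/B,M^{1/q}\}$. Define $h_r$ and $A_r$ by~\eqref{eq:filter} with $n=n_r$, using signs that are independent and uniform over one period.
\item Let $h$ be the concatenation of the segments $(h_r(j))_{-M<j<n_rB}$, and let $D$ be its length. If $o_r$ is the position of $h_r(0)$ in $h$, record the $N=RT$ pixels $o_r+n_rt_l$.
\end{itemize}

Each recorded pixel involves only one segment of $h$. By~\eqref{eq:factor}, the data~\eqref{eq:conv} are therefore
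\begin{equation}\label{eq:data}
z_{r,l}=|\langle A_rx,f_{t_l}\rangle|^2+\nu_{r,l}.
\end{equation}
We treat the unknown phases as additional variables, in the spirit of convex blind calibration~\cite{BPGD}.

\begin{algo}[$\ell_1$ minimization with unknown phases]\label{alg:l1}
\emph{Input:} a set $\mathcal R\subseteq\{1,\dots,R\}$ of size $R/2$ and vectors $\hat y_r\in\CC^m$ for $r\in\mathcal R$.
\begin{itemize}
\item For each \emph{anchor} $r_0\in\mathcal R$, obtain a candidate $v\in\CC^M$ by solving
\begin{equation}\label{eq:socp}
\min_{v\in\CC^M,\ \beta\in\CC^{\mathcal R}}\ \frac{\|v\|_1}{\sqrt k}+\mu\sum_{r\in\mathcal R}\|A_rv-\beta_r\hat y_r\|
\quad\text{subject to}\quad \beta_{r_0}=1,\ \ \|\beta\|_\infty\le1 .
\end{equation}
\item Around each candidate, take the smallest closed $\dist$-ball containing more than half of the candidates. Output a candidate whose ball has the least radius.
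\end{itemize}
\end{algo}

\noindent\textbf{Single-Mask Recovery Procedure}
\begin{itemize}
\item For each $r$, run SAP on $(z_{r,l})_{l\le T}$ to get $\tr\hat Y_r$ and $\hat y_r$.
\item Let $\mathcal R$ consist of the $R/2$ indices with the largest traces, and let $\tilde x$ be the output of Algorithm~\ref{alg:l1}.
\end{itemize}

The procedure solves a bounded number of semidefinite and second-order cone programs of polynomial size, and it uses no information about the noise. We analyze exact minimizers. An additive error in the objective values enters the proofs below in the same way as noise.

\section{Recovery and Stability Guarantees}

Constants $C,c>0$ depend only on $\varepsilon$. Until the main theorem they do not depend on $C_0$, which is chosen last. We may therefore assume that $m$ and $m/(k\log M)$ exceed any given constant. The $L^p$ norms on $\ZZ_B$ use the uniform probability measure, $\|\cdot\|_*$ is the nuclear norm, and $\eta/0=\infty$.

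We use symmetrization, the contraction principle and Sudakov's minoration~\cite{LT}, the bounded differences and Talagrand--Bousquet inequalities~\cite{BLM}, and the matrix Chernoff bound~\cite{Tropp}. We also need the following three results, stated in the special cases that we use.

\begin{theorem}[Bourgain~\cite{Bourgain}]\label{thm:bourgain}
For each $p>2$ there is $K$ such that a uniformly random set $W\subseteq\ZZ_B$ of any given size at most $B^{2/p}$ has the following property with probability at least $1/2$: every function $g$ on $\ZZ_B$ with Fourier support in $W$ satisfies $\|g\|_{L^p}\le K\|g\|_{L^2}$.
\end{theorem}

\begin{theorem}[Tikhomirov~\cite{Tikh}]\label{thm:tikh}
For all $p>2$ and $K,\theta>0$ there is $C'$ with the following property. Let $X\in\RR^n$ be centered and isotropic, with $\|X\|^2=n$ and $\EE|\langle X,v\rangle|^p\le K^p$ for all unit $v$. If $X_1,\dots,X_T$ are independent copies and $T\ge C'n$, then $\|\frac1T\sum_lX_lX_l^{\mathsf T}-I\|\le\theta$ with probability at least $1-1/n$.
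\end{theorem}

\begin{theorem}[Rudelson and Vershynin~\cite{RV}]\label{thm:rv}
For $u\in\CC^B$ let $\hat u(\omega)=\sum_bu_b\ee(-\omega b/B)$, and let $\zeta_\omega$ be independent random signs. With the supremum taken over $s$-sparse unit vectors,
\[
\EE\sup_u\Big|\sum_{\omega\in\ZZ_B}\zeta_\omega|\hat u(\omega)|^2\Big|\le C\sqrt{sB}\,\log^2B .
\]
\end{theorem}

\subsection{Guarantees for SAP}

A \emph{collision} is a quadruple of indices $(a,b,c,d)$ with $a\ne b$, $(a,b)\ne(c,d)$ and $\omega_a-\omega_b=\omega_c-\omega_d$ in $\ZZ_B$. Put $p=4+2\gamma$.

\begin{lemma}[Random apertures]\label{lem:aperture}
There are constants $K$ and $G$ such that, with probability at least $1-Cm^{-c}$:
\begin{enumerate}
\item[(i)] the $\omega_a$ are distinct, and $\|\langle y,f_t\rangle\|_{L^p}\le K\|y\|$ for all $y\in\CC^m$;
\item[(ii)] prescribing any two of the four entries leaves at most $G$ collisions;
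\item[(iii)] every set of $s$ indices contains at most $Gs^{2-\gamma}$ collisions.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The frequencies are distinct except with probability at most $m^2/B\le m^{-2\gamma}$. The property in Theorem~\ref{thm:bourgain} passes to subsets. Let $\pi_m$ be the probability that the set of values of $m$ independent uniform frequencies has it, and let $J=\lfloor B^{2/p}/m\rfloor\ge m^c$. Conditioned on its size, the set of values of $Jm$ such frequencies is uniformly distributed, so it has the property with probability at least $1/2$. It contains $J$ independent samples of size $m$. Hence $\pi_m^J\ge1/2$, and $\pi_m\ge1-1/J$.

(ii) Suppose the frequencies are distinct. Prescribing two entries of a collision fixes either the sum of the other two frequencies or their difference, which is nonzero. The pairs of distinct indices with a given sum or difference form a graph of maximum degree at most two. So if $G$ is large in terms of an integer $G'$, a failure of (ii) yields $G'$ disjoint pairs with a common sum or a common difference. This has probability at most $2B(m^2/B)^{G'}$, which is below $1/m$ for a suitable constant $G'$.

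(iii) Assume that the frequencies are distinct and that (ii) holds. A collision with a repeated entry has $a=d$ or $b=c$, so $s$ indices contain at most $2Gs$ of these. Call the other collisions \emph{proper}. Put $G_1=36\cdot3000\,G$, and suppose that $S$ is a minimal set containing more than $G_1s^{2-\gamma}$ proper collisions, where $s=|S|$.

By minimality, each $a\in S$ lies in at least $G_1(s^{2-\gamma}-(s-1)^{2-\gamma})\ge G_1s^{1-\gamma}$ of them. Two indices lie together in at most $12G$ collisions. A greedy choice thus gives at least $3000s^{1-\gamma}$ proper collisions in $S$ through $a$ whose remaining triples are pairwise disjoint.

Put each element of $S$ into $S_0$ independently with probability $\pi=\frac1{10}s^{-(1-\gamma)/3}$. Let $S_1$ be the set of $a\in S\setminus S_0$ for which one of these triples lies in $S_0$. Each $a$ belongs to $S_1$ with probability at least $0.9(1-e^{-3})\ge0.85$, so
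\[
\EE\big[|S_1|-|S_0|/(10\pi)\big]\ge 3s/4 .
\]
Consequently there are disjoint $S_0,S_1\subseteq S$ with $|S_1|\ge s/2$ and $|S_0|^3\le(10\pi s)^3=s^{2+\gamma}$, such that each $\omega_a$ with $a\in S_1$ has the form $\omega_b+\omega_c-\omega_d$ with $b,c,d\in S_0$.

For fixed $S_0$ and $S_1$ of these sizes, that event has probability at most $(s^{2+\gamma}/B)^{s/2}$. The probability that it occurs for some choice of $S,S_0,S_1$ is at most
\[
\sum_{s=1}^m\Big(\frac{3em}{s}\Big)^s\Big(\frac{s^{2+\gamma}}B\Big)^{s/2}
\le\sum_{s\ge1}\big(3e\,m^{-\gamma/2}\big)^s\le Cm^{-\gamma/2}.
\]
Replacing $G$ by $G_1+2G$ completes the proof.
\end{proof}

\begin{lemma}[Stability with all pixels]\label{lem:pop}
There are constants $c_0,c_1\in(0,1]$ such that the following holds for every aperture satisfying (i)--(iii). If $\|y\|_\infty\le c_0\|y\|$, $Y\succeq0$ and $H=Y-yy^*$, then $\|P_H\|_{L^1}\ge c_1\|H\|_*$.
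\end{lemma}

\begin{proof}
Assume $\|H\|_*=1$. Relabel the indices so that the diagonal of $|H|=(H^2)^{1/2}$ is nonincreasing. Then $|H|_{aa}\le1/a$, and Cauchy--Schwarz in the spectral decomposition gives $|H_{ab}|\le(ab)^{-1/2}$.

We first bound the sum of $(abcd)^{-1/2}$ over the collisions whose largest entry lies in $(s/2,s]$. Let $a_1\le a_2$ be the two smallest entries. By (iii), the collisions with $a_1>s^{1-\gamma/4}$ contribute at most $Gs^{2-\gamma}s^{-2+\gamma/2}=Gs^{-\gamma/2}$. By (ii), the others contribute at most
\[
12G\sum_{a_1\le s^{1-\gamma/4}}\ \sum_{a_2\le s}a_1^{-1/2}a_2^{-1}(s/2)^{-1/2}\le Cs^{-\gamma/8}\log(2s).
\]
Summing over $s=2s_0,4s_0,\dots$ shows that, for a large constant integer $s_0\ge10$, the collisions with an entry greater than $s_0$ satisfy $\sum|H_{ab}||H_{cd}|\le1/200$.

Write $H=H_0+H_1+H_2$, where $H_0$ is the leading $s_0\times s_0$ block, $H_1$ is the rest of the diagonal, and $H_2$ holds the remaining entries. By Parseval's identity,
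\[
\|P_H\|_{L^2}^2=(\tr H)^2+\sum_{\omega\ne0}\Big|\sum_{\omega_a-\omega_b=\omega}H_{ab}\Big|^2
\ge(\tr H)^2+\|H_2\|_F^2-\frac1{200}.
\]
For the inequality, expand each square and discard the squared modulus of the part coming from $H_0$. Every remaining cross term belongs to a collision with an entry greater than $s_0$.

Set $c_0=1/(10\sqrt{s_0})$, and suppose that $\|P_H\|_{L^2}^2\le1/200$. Then $|\tr H|$, $\|H_1\|$ and $\|H_2\|$ are all at most $1/10$. The matrix $H$ has at most one negative eigenvalue, so its least eigenvalue is $-(1-\tr H)/2\le-0.45$. Hence $H_0$ has an eigenvalue at most $-1/4$. This gives a unit vector $w$, supported on the first $s_0$ coordinates, with $w^*Hw\le-1/4$.

We have $|\langle w,y\rangle|\le\sqrt{s_0}\|y\|_\infty\le\|y\|/10$. The projection $w'$ of $w$ onto $y^\perp$ therefore satisfies
\[
w'^*Yw'=w'^*Hw'\le-\tfrac14+\tfrac2{10}<0,
\]
which contradicts $Y\succeq0$. So $\|P_H\|_{L^2}^2>1/200$.

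Finally, (i) and the spectral decomposition give, for every Hermitian $H$,
\begin{equation}\label{eq:lp}
\|P_H\|_{L^{p/2}}\le K^2\|H\|_* .
\end{equation}
Since $p/2>2$, H\"older's inequality interpolates $L^2$ between $L^1$ and $L^{p/2}$. This yields $\|P_H\|_{L^1}\ge c_1$.
\end{proof}

From now on we call $y$ \emph{flat} if $\|y\|_\infty\le c_0\|y\|$. Let $\Sigma=\frac1T\sum_lf_{t_l}f_{t_l}^*$.

\begin{lemma}[Sampling the pixels]\label{lem:sample}
There is a constant $\rho_0>0$ such that, for every aperture satisfying (i), the following holds with probability at least $1-C/m$ over $t_1,\dots,t_T$. We have $\|\Sigma\|\le2$, and for all Hermitian $H$ and all $S\subseteq\{1,\dots,T\}$ with $|S|\le\rho_0T$,
\[
\frac1T\sum_{l\notin S}|P_H(t_l)|-\frac1T\sum_{l\in S}|P_H(t_l)|\ \ge\ \|P_H\|_{L^1}-\frac{c_1}2\|H\|_* .
\]
\end{lemma}

\begin{proof}
Let $\theta=c_1/14$. Take $t$ uniform in $\ZZ_B$ and, independently, $\zeta$ uniform on the unit circle. Regard $X=\sqrt2\,\zeta f_t$ as a vector in $\RR^{2m}$. By (i), it satisfies the hypotheses of Theorem~\ref{thm:tikh} with constant $\sqrt2K$. Also, $|\langle v,f_t\rangle|^2$ is the average of the squared real inner products of $X$ with $v$ and with $\mathrm iv$. For $C_1$ large, we conclude that $\|\Sigma-I\|\le\theta/20$ with probability at least $1-1/m$.

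We always have $\|\Sigma\|\le m$, and the matrix Chernoff bound gives $\mathbb P(\|\Sigma\|\ge\sqrt m)\le m(e/\sqrt m)^{\sqrt m}$. It follows that $\EE\|\Sigma-I\|\le\theta/10$ for large $m$.

Let $K_1=K^4/\theta$. By~\eqref{eq:lp}, truncating $|P_H|$ at $K_1$ lowers its mean by at most $\|P_H\|_{L^2}^2/K_1\le\theta$ when $\|H\|_*\le1$. Define
\[
Z=\sup_{\|H\|_*\le1}\Big(\EE_t\min\{|P_H(t)|,K_1\}-\frac1T\sum_l\min\{|P_H(t_l)|,K_1\}\Big).
\]
With independent random signs $\zeta_l$, symmetrization, contraction and desymmetrization give
\[
\EE Z\le\frac2T\,\EE\Big\|\sum_l\zeta_lf_{t_l}f_{t_l}^*\Big\|\le4\,\EE\|\Sigma-I\|+\frac2{\sqrt T}\le\frac\theta2 .
\]
By bounded differences, $Z\le\theta$ except with probability $e^{-cT}$.

Take $\rho_0=\theta/K_1$. For $\|H\|_*=1$ and $|S|\le\rho_0T$ we now have
\[
\frac1T\sum_{l\notin S}|P_H(t_l)|\ge\|P_H\|_{L^1}-3\theta .
\]
Applied to $H=vv^*$ with $\|v\|=1$, this gives $\frac1T\sum_{l\in S}P_{vv^*}(t_l)\le(1+\theta)-(1-3\theta)=4\theta$. By the spectral decomposition, $\frac1T\sum_{l\in S}|P_H(t_l)|\le4\theta\|H\|_*$ for every $H$. The total loss is $7\theta=c_1/2$.
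\end{proof}

\begin{theorem}[Guarantee of SAP]\label{thm:sap}
On the events of Lemmas~\ref{lem:aperture} and~\ref{lem:sample}, the following holds for all $y\in\CC^m$ and $\nu\in\RR^T$, with $\eta=\sigma_{\rho_0T}(\nu)/T$. The output of SAP satisfies
\[
\|\hat y\|^2\le\tr\hat Y\le3\|y\|^2+4\eta .
\]
If $y$ is flat, then also $|\tr\hat Y-\|y\|^2|\le C\eta$ and $\dist(\hat y,y)\le C\min\{\sqrt\eta,\eta/\|y\|\}$.
\end{theorem}

\begin{proof}
Let $H=\hat Y-yy^*$, and let $S$ index the $\lfloor\rho_0T\rfloor$ largest entries of $\nu$ in magnitude. Optimality gives $\sum_l|P_H(t_l)-\nu_l|\le\sum_l|\nu_l|$. By the triangle inequality, $\sum_{l\notin S}|P_H(t_l)|-\sum_{l\in S}|P_H(t_l)|\le2T\eta$. Lemma~\ref{lem:sample} then gives
\[
\|P_H\|_{L^1}-\tfrac{c_1}2\|H\|_*\le2\eta .
\]
The first claim follows because $\|P_H\|_{L^1}\ge\tr\hat Y-\|y\|^2$ and $\|H\|_*\le\tr\hat Y+\|y\|^2$.

If $y$ is flat, Lemma~\ref{lem:pop} gives $\|H\|_*\le4\eta/c_1$, which bounds the error in the trace. Since $\hat y\hat y^*$ is a best rank-one approximation of $\hat Y$, we get $\|\hat y\hat y^*-yy^*\|_*\le8\eta/c_1$. Computing the two eigenvalues of this matrix shows that
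\[
\|\hat y\hat y^*-yy^*\|_*^2=\dist(\hat y,y)^2\big(\|\hat y\|^2+\|y\|^2+2|\langle\hat y,y\rangle|\big).
\]
The last factor is at least $\max\{\|y\|^2,\dist(\hat y,y)^2\}$, which proves the last claim.
\end{proof}

\subsection{Guarantees for the Sparse Recovery Step}

We do not prove a restricted isometry property for the matrices $A_r$. Instead, we show that each nearly sparse vector is seen by most of them. Put $\kappa=\lceil m^{1-1/(2q)}\rceil$.

\begin{definition}
A vector in $\CC^M$ is \emph{$(r,s)$-light} if it has at most $s$ nonzero entries in each residue class modulo $n_r$. The index $r$ is \emph{good} for $v$ if $v$ is within distance $\delta^2\|v\|/9$ of an $(r,\kappa)$-light vector.
\end{definition}

\begin{lemma}[Most moduli are good]\label{lem:hash}
If $\|v\|_1\le3\sqrt k\|v\|$, then all but at most $R/8$ indices $r$ are good for $v$.
\end{lemma}

\begin{proof}
Assume $\|v\|=1$, and order the coordinates by decreasing magnitude. Let $v^{(r)}$ keep the first $\kappa$ coordinates of each class modulo $n_r$ and drop the others. For a set $Q$ of $q$ indices, let $J_Q$ consist of those among the first $m$ coordinates that are dropped for every $r\in Q$.

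Fix $t\le m$, and consider a member of $J_Q$ among the first $t$ coordinates. For each $r\in Q$, its class contains more than $\kappa$ of the first $t$ coordinates, and there are at most $t/\kappa$ such classes. The moduli are pairwise coprime and $\prod_{r\in Q}n_r\ge M$, so these $q$ classes determine the coordinate. Thus $J_Q$ contains at most $(t/\kappa)^q\le t/\sqrt m$ of the first $t$ coordinates. Summation by parts gives $\sum_{j\in J_Q}|v_j|^2\le1/\sqrt m$.

The coordinates after the first $m$ have total squared magnitude at most $\|v\|_1^2/m\le9k/m$. Any other coordinate outside $\bigcup_QJ_Q$ is dropped at most $q-1$ times. Therefore
\[
\sum_{r=1}^R\|v-v^{(r)}\|^2\le q-1+R\Big(\frac{2^R}{\sqrt m}+\frac{9k}m\Big)\le q .
\]
At most $81q/\delta^4\le R/8$ of the terms exceed $\delta^4/81$.
\end{proof}

The next lemma is where the extra logarithms are avoided. As in the small-ball method~\cite{KM}, we bound $\|A_rw\|$ from below by truncating each measurement. No fixed truncation level works, because the energy of $w$ may sit on a small fraction of the frequencies. We let the level depend on the frequency, and use lightness to show that few choices of the level function are needed.

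\begin{lemma}[Lower bound near light vectors]\label{lem:lower}
With probability at least $1-C\exp(-cm^{1/(4q)})$, the following holds for all $r$ and $w\in\CC^M$. If $\|w\|_1\le27\delta^{-1}\sqrt k\|w\|$ and $w$ is within $\delta\|w\|$ of an $(r,2\kappa)$-light vector, then $\|A_rw\|\ge\delta\|w\|$.
\end{lemma}

\begin{proof}
It suffices to treat one $r$. The rows $\alpha_1,\dots,\alpha_m$ of $\sqrt mA_r$ are independent copies of the row $\alpha=(\xi(j)\ee(-\omega j/(n_rB)))_j$, whose entries have modulus one. For $v\in\CC^M$ and $0\le j<n_r$, let $v^{[j]}=(v_{j+n_rb})_{0\le b<B}$, padded with zeros. Averaging over the signs gives the \emph{profile}
\[
E_v(\omega):=\EE_\xi|\alpha v|^2=\sum_j\big|\widehat{v^{[j]}}(\omega)\big|^2 .
\]
Since $M\le n_rB$, Parseval's identity gives $\EE|\alpha v|^2=\|v\|^2$.

\emph{Step 1: covering the profiles.} Let $\mathcal E$ be the convex hull of the functions $|\hat u|^2$, where $u\in\CC^B$ is a $2\kappa$-sparse unit vector. It contains the profile of every $(r,2\kappa)$-light unit vector. Its members have mean one and take values in $[0,2\kappa]$.

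By contraction, replacing the signs in Theorem~\ref{thm:rv} by standard Gaussians costs a factor $C\sqrt{\log B}$. Passing to the convex hull costs nothing. Sudakov's minoration therefore gives, for each $\lambda>0$, a $\delta\sqrt\lambda$-net $\mathcal N_\lambda\subseteq\mathcal E$ in $L^2$ with
\begin{equation}\label{eq:net}
\log|\mathcal N_\lambda|\le C\kappa\log^5(B)/\lambda .
\end{equation}

\emph{Step 2: level functions.} Consider the values $\lambda=\frac12m^{i/(4q)}\le2\kappa$ with $i=0,1,\dots$. There are at most $4q$ of them. For each, put $\Lambda=\lambda m^{1/(4q)}$ and
\[
\psi_\lambda(s)=\min\{s/\sqrt\lambda,\ \sqrt s,\ \sqrt\Lambda\},\qquad s\ge0 .
\]
This function is $\lambda^{-1/2}$-Lipschitz and equals $\sqrt s$ on $[\lambda,\Lambda]$. A \emph{level function} is a function $g=\psi_\lambda\circ E$ with $E\in\mathcal N_\lambda$. It satisfies $g^2\le\Lambda$ and $\|g\|_{L^2}\le1$. Define
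\[
F_g(w)=\min\{|\mathrm{Re}\,\alpha w|,g(\omega)\}^2+\min\{|\mathrm{Im}\,\alpha w|,g(\omega)\}^2 ,
\]
and let $F_{g,a}(w)$ be the same quantity for $(\alpha_a,\omega_a)$. Then
\[
\min\{|\alpha w|,g(\omega)\}^2\le F_g(w)\le|\alpha w|^2,\qquad F_g(w)\le2\Lambda,\qquad\EE F_g(w)^2\le4\Lambda .
\]

\emph{Step 3: uniform deviations.} Let $Z_g$ be the supremum of $\EE F_g(w)-\frac1m\sum_aF_{g,a}(w)$ over $\|w\|_1\le27\delta^{-1}\sqrt k$. The map $s\mapsto\min\{|s|,g(\omega)\}^2$ is $2g(\omega)$-Lipschitz and vanishes at zero. Symmetrize, apply contraction to the real and imaginary parts, and use Hoeffding's bound for the random signs $\zeta_a$. This gives
\[
\EE Z_g\le\frac{C\sqrt k}m\,\EE\max_j\Big|\sum_a\zeta_ag(\omega_a)\alpha_a(j)\Big|
\le\frac{C\sqrt{k\log M}}m\,\EE\Big(\sum_ag(\omega_a)^2\Big)^{1/2}
\le C\sqrt{\frac{k\log M}m}\le\delta^2 .
\]
The Talagrand--Bousquet inequality bounds $Z_g$ by $2\EE Z_g+C(\sqrt{\Lambda s/m}+\Lambda s/m)$ except with probability $e^{-s}$. Hence $\mathbb P(Z_g>3\delta^2)\le\exp(-cm/\Lambda)$.

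Now $m/\Lambda=m^{1-1/(4q)}/\lambda\ge m^{1/(4q)}/4$, whereas~\eqref{eq:net} is at most $Cm^{1-1/(2q)}\log^5(m)/\lambda$. A union bound shows that, with the stated probability, $Z_g\le3\delta^2$ for all level functions $g$.

\emph{Step 4: choosing the level function.} Let $w$ be a unit vector as in the statement. It is within $2\delta$ of an $(r,2\kappa)$-light unit vector $u$. The values of $E_u$ below $1/2$ account for at most half of its mean, and the intervals $[\lambda,\Lambda]$ cover $[1/2,2\kappa]$. So for some $\lambda$, the function $g_0=\psi_\lambda\circ E_u$ satisfies $\|g_0\|_{L^2}^2\ge1/(8q)$.

Since $\EE_\xi|\alpha u|^4\le3E_u(\omega)^2$, the Paley--Zygmund inequality gives $|\alpha u|^2\ge E_u(\omega)/2$ with probability at least $1/12$ over $\xi$. As $g_0^2\le E_u$, it follows that
\[
\EE\min\{|\alpha u|,g_0(\omega)\}^2\ge\frac{\|g_0\|_{L^2}^2}{24}\ge\frac1{192q}\ge(5\delta)^2 .
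\]
By Steps 1 and 2, some level function $g$ has $\|g-g_0\|_{L^2}\le\delta$. Also $\EE|\alpha(w-u)|^2\le(2\delta)^2$. The minimum is $1$-Lipschitz in each argument, so the triangle inequality in $L^2$ gives $\EE F_g(w)\ge(5\delta-2\delta-\delta)^2=4\delta^2$. Finally,
\[
\|A_rw\|^2\ge\frac1m\sum_aF_{g,a}(w)\ge4\delta^2-Z_g\ge\delta^2 .\qedhere
\]
\end{proof}

For $x\in\CC^M$ write $\tau=\sigma_k(x)/\sqrt k$, and note that
\begin{equation}\label{eq:l1}
\|x\|_1\le\sqrt k\,(\|x\|+\tau).
\end{equation}

\begin{lemma}[Recovery with unknown phases]\label{lem:glue}
On the event of Lemma~\ref{lem:lower}, the following holds for every $x\in\CC^M$ and every $\mathcal R$ of size $R/2$. If $\dist(\hat y_r,A_rx)\le\Delta$ for all $r\in\mathcal R$, then the output of Algorithm~\ref{alg:l1} satisfies $\dist(\tilde x,x)\le3\mu R(\tau+\Delta)$.
\end{lemma}

\begin{proof}
Call an anchor $r_0$ \emph{usable} if $\|x\|<\tau$ or if $r_0$ is good for $x$. By~\eqref{eq:l1} and Lemma~\ref{lem:hash}, at least three quarters of the anchors are usable. We claim that their candidates are within $\Delta':=\mu R(\tau+\Delta)$ of $x$ in the pseudometric $\dist$.

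The lemma follows from this claim. A usable anchor has a ball of radius at most $2\Delta'$. So the ball around the output also has radius at most $2\Delta'$, and it contains the candidate of some usable anchor.

Fix a usable $r_0$ and a minimizer $(v,\beta)$ of~\eqref{eq:socp}. Changing the phases of the $\hat y_r$ only changes the phases of $v$ and the $\beta_r$. We may thus assume $\|\hat y_r-A_rx\|\le\Delta$ for all $r\in\mathcal R$. Put $u=v-x$. Splitting the coordinates into the $k$ largest of $x$ and the rest gives
\[
\|v\|_1-\|x\|_1\ge\|u\|_1-2\sqrt k\|u\|-2\sigma_k(x).
\]
Comparing with the feasible point $(x,\mathbf 1)$, we obtain
\[
\frac{\|u\|_1}{\sqrt k}+\mu\sum_{r\in\mathcal R}\|A_rv-\beta_r\hat y_r\|\le2\|u\|+2\tau+\mu R\Delta .
\]
Suppose that $\|u\|>\Delta'$. Then the right side is at most $3\|u\|$. Setting $w_r=v-\beta_rx=u+(1-\beta_r)x$, we find that
\begin{equation}\label{eq:small}
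\|u\|_1\le3\sqrt k\|u\|,\qquad \|A_rw_r\|\le\frac{3\|u\|}\mu+\Delta\le\frac{\delta^2}5\|u\|\quad\text{for all }r\in\mathcal R .
\end{equation}
We contradict the second inequality in each of two cases.

\emph{Case 1: $\|x\|<\tau$.} By Lemma~\ref{lem:hash}, some $r\in\mathcal R$ is good for $u$. We have $\|w_r-u\|\le2\tau\le\delta^2\|u\|/10$, and $\|x\|_1\le\sqrt k\|u\|$ by~\eqref{eq:l1}. Hence $\|w_r\|\ge\|u\|/2$ and $\|w_r\|_1\le10\sqrt k\|w_r\|$, and $w_r$ is within $\delta\|w_r\|$ of an $(r,\kappa)$-light vector. Lemma~\ref{lem:lower} gives $\|A_rw_r\|\ge\delta\|u\|/2$, contradicting~\eqref{eq:small}.

\emph{Case 2: $\|x\|\ge\tau$.} Now $\|x\|_1\le2\sqrt k\|x\|$, and $r_0$ is good for $x$. By Lemma~\ref{lem:hash}, some $r\in\mathcal R$ is good for both $u$ and $x$. Write $x'=(1-\beta_r)x=w_r-u$.

If $\|w_r\|\le\delta\|u\|/4$, then $\|x'\|\le2\|u\|$. So $u=w_r-x'$ is within $(\delta/4+2\delta^2/9)\|u\|\le\delta\|u\|$ of an $(r_0,\kappa)$-light vector. Lemma~\ref{lem:lower} gives $\|A_{r_0}u\|\ge\delta\|u\|$. Since $u=w_{r_0}$, this contradicts~\eqref{eq:small}.

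If $\|w_r\|>\delta\|u\|/4$, then $\|u\|+\|x'\|\le2\|u\|+\|w_r\|\le9\|w_r\|/\delta$. So $w_r=u+x'$ satisfies $\|w_r\|_1\le27\delta^{-1}\sqrt k\|w_r\|$ and is within $\delta\|w_r\|$ of an $(r,2\kappa)$-light vector. Lemma~\ref{lem:lower} gives $\|A_rw_r\|\ge\delta\|w_r\|>\delta^2\|u\|/4$, again contradicting~\eqref{eq:small}.
\end{proof}

\subsection{Main Theorem -- Guarantee for a Single Mask}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there are $C,c,\rho>0$ such that, for all $M\ge2$ and $1\le k\le M$, the design of Section~\ref{sec:alg} uses one mask and satisfies
\[
N\le Ck\log M,\qquad D\le C(M+k^{2+\varepsilon}).
\]
With probability at least $1-CN^{-c}$, its measurement vectors obey $\frac1N\sum_\ell|\varphi_\ell(j)|^2\le2$ for every $j$, and the following holds for all $x\in\CC^M$ and all $\nu\in\RR^N$. Given $z_\ell=|(h*x)(s_\ell)|^2+\nu_\ell$, the single-mask recovery procedure returns $\tilde x$ with
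\begin{equation}\label{eq:main}
\dist(\tilde x,x)\le C\,\frac{\sigma_k(x)}{\sqrt k}+C\min\Big\{\sqrt\eta,\ \frac\eta{\|x\|}\Big\},
\qquad\eta=\frac{\sigma_{\rho N}(\nu)}N .
\end{equation}
In particular, every $k$-sparse vector is recovered exactly, up to a global phase, when at most $\rho N$ of the measurements are replaced by arbitrary values.
\end{theorem}

\begin{proof}
We have $N=RC_1m\le Ck\log M$. Let $D_0=M+k^{2+\varepsilon}$. Then $m\le CD_0^{1/(2+\varepsilon)}\log D_0$, so $B\le CD_0^{1-\varepsilon/6}\log^3D_0$. Also $M^{1/q}\le D_0^{\varepsilon/12}$. Therefore
\[
D\le2\sum_rn_rB\le C\max\{M,BM^{1/q}\}\le CD_0 .
\]

The events of Lemmas~\ref{lem:aperture}, \ref{lem:sample} and~\ref{lem:lower} hold together with the stated probability, and we work on their intersection. The columns of $A_r$ are unit vectors, so the bound on the measurement vectors follows from~\eqref{eq:data} and $\|\Sigma\|\le2$.

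Let $\rho=\rho_0/R$ and $y_r=A_rx$. For each $r$, Theorem~\ref{thm:sap} applies to~\eqref{eq:data} with noise level at most $R\eta$. By~\eqref{eq:l1} and the choice of $C_0$,
\begin{equation}\label{eq:sup}
\|y_r\|_\infty\le\frac{\|x\|_1}{\sqrt m}\le\frac{c_0\delta}6(\|x\|+\tau).
\end{equation}
By Lemma~\ref{lem:glue}, it suffices to prove that
\begin{equation}\label{eq:goal}
\dist(\hat y_r,y_r)\le C\tau+C\min\{\sqrt\eta,\eta/\|x\|\}\qquad\text{for all }r\in\mathcal R .
\end{equation}
Let $C_2\ge1$ be a large constant.

Suppose first that $\|x\|>\tau+C_2\sqrt\eta$. Then $\|x\|_1\le2\sqrt k\|x\|$, and by~\eqref{eq:sup} any $y_r$ with $\|y_r\|\ge\delta\|x\|/3$ is flat. Lemmas~\ref{lem:hash} and~\ref{lem:lower} give $\|y_r\|\ge\delta\|x\|$ for at least $7R/8$ indices. For these, Theorem~\ref{thm:sap} gives $\tr\hat Y_r\ge\delta^2\|x\|^2-C\eta$. The same bound must then hold for every $r\in\mathcal R$, because $\mathcal R$ carries the $R/2$ largest traces. For such $r$, and for $C_2$ large,
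\[
3\|y_r\|^2\ge\tr\hat Y_r-4R\eta\ge\delta^2\|x\|^2/3 .
\]
Thus $\|y_r\|\ge\delta\|x\|/3$ and $y_r$ is flat, so Theorem~\ref{thm:sap} yields~\eqref{eq:goal}.

Suppose next that $\|x\|\le\tau+C_2\sqrt\eta$. If $y_r$ is flat, then $\dist(\hat y_r,y_r)\le C\sqrt\eta$. If it is not, then $\|y_r\|\le\|x\|+\tau$ by~\eqref{eq:sup}, and $\|\hat y_r\|\le C(\|y_r\|+\sqrt\eta)$ by Theorem~\ref{thm:sap}. In both cases $\dist(\hat y_r,y_r)\le C(\tau+\sqrt\eta)$. When $\sqrt\eta\le\tau$, this gives~\eqref{eq:goal} directly. Otherwise $\|x\|\le2C_2\sqrt\eta$, so $\sqrt\eta\le2C_2\eta/\|x\|$, and~\eqref{eq:goal} follows again.
\end{proof}

To compare with~\cite{BM}, divide our measurement vectors by $\sqrt M$, which gives the scaling used there. In our units, their $\nsnr$ equals $\sqrt N\|x\|^2/\|\nu\|$ up to a constant. Since $\eta\le\|\nu\|/\sqrt N$, for $k$-sparse $x$ we obtain
\[
\frac{\dist(\tilde x,x)^2}{\|x\|^2}\le C\min\big\{\nsnr^{-1},\nsnr^{-2}\big\}.
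\]
Their bound has the sum of these two terms in place of the minimum.

The noise term in~\eqref{eq:main} cannot be improved for measurements of this size. Indeed, multiplying a coordinate vector by $1+t$, with $0<t<1$, changes its data by at most $6tN$ in $\ell_1$.

The number of measurements is optimal in order when $k\le M^{0.99}$ and $k$ exceeds a constant. With $\nu=0$, the bound~\eqref{eq:main} forces $\|x\|\le C\|x\|_1/\sqrt k$ for every $x$ orthogonal to all the $\varphi_\ell$. The Gelfand widths of the $\ell_1$ ball then require $N\ge ck\log(eM/k)$; see~\cite[Chapter~10]{FR}.

Finally, it matters that the mask sits in the Fourier plane. The next observation is a variant, for arbitrary masks, of a lower bound of Gross, Krahmer and Kueng~\cite{GKK} for random masks.

\begin{proposition}\label{prop:lower}
Suppose that each $\varphi_\ell$ is the entrywise product of one of $L$ masks with a complex exponential, and that $\frac1N\sum_\ell|\varphi_\ell(j)|^2\le2$ for every $j$. Suppose also that some decoder recovers every coordinate vector with error less than $1/\sqrt2$ whenever $\|\nu\|_1\le aN$. Then $L\ge\log M/\log(1+2/a)$.
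\end{proposition}

\begin{proof}
The intensities of a coordinate vector depend only on the mask and not on the frequency. The $M$ data vectors therefore lie in a real subspace of dimension at most $L$, and each has $\ell_1$ norm at most $2N$. Distinct coordinate vectors are at distance $\sqrt2$, so the $\ell_1$ balls of radius $aN$ around their data are disjoint. Comparing volumes in the subspace gives $M\le(1+2/a)^L$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that uniform, stable and efficient recovery of sparse vectors from $O(k\log M)$ intensities needs only one mask in the Fourier plane. For $k\le M^{1/(2+\varepsilon)}$ the mask has size $O(M)$, and the guarantee has the same order as the best ones for unrestricted measurement vectors.

For larger $k$, Theorem~\ref{thm:main} still applies, but the mask grows like $k^{2+\varepsilon}$. When $k=M^{1-o(1)}$, we also use more measurements than the $O(k\log(eM/k))$ of~\cite{IVW,BR}. The square root comes from the first stage, which needs most differences of the aperture to be distinct. We do not know whether a mask of size $O(M)$ suffices for all $k\le M^{1-\varepsilon}$.

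The constants are large, including the padding factor $D/M$, and we have not tried to optimize them. It would be interesting to remove the padding altogether, or to use a mask that changes only phases. It would also be useful to replace the convex programs by iterations built from fast Fourier transforms.

\end{document}
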